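\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tp}{top}

\title{Individually Fair and Always Group-Fair Rankings\\ Under Arbitrary Position Discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorantla, Mehrotra, Deshpande, and Louis showed how to sample a ranking so that individual fairness constraints hold in distribution and laminar group quotas hold in every block of every outcome. For blocks of $k$ positions, their utility guarantee falls to a $\Theta(1/k)$ fraction of the optimum when the position discounts decay quickly. We keep both kinds of fairness exact and prove utility guarantees for all discounts. In polynomial time, we obtain a $\frac12-\eps$ fraction whenever either the nonzero utilities or the discounts have polynomially bounded range. Using a recent algorithm of Belgi and Nutov, we also obtain $\Omega(1/\log n)$ in polynomial time on every instance with $n$ positions. In quasi-polynomial time, we obtain $(1-\eps)/(2+\ln k)$ on every instance, however long the ranking is. The logarithmic guarantees are nearly optimal: achieving $1/\log^{1-\eps}n$ would give randomized quasi-polynomial time algorithms for NP.
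\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A platform that ranks people or products may owe two kinds of fairness. To groups, it may owe a quota on every page that it displays. To individuals, it may owe a prescribed chance of reaching each page, which in general only a lottery can provide. Gorantla, Mehrotra, Deshpande, and Louis \cite{GMDL23} showed that, for laminar groups, both obligations can be met exactly in polynomial time. If the pages, or \emph{blocks}, are $B_1,\dots,B_q$ and position $s$ has discount $v_s$, their algorithm earns at least the fraction
\begin{equation}\label{eq:alpha0}
\alpha_0=\min_{j}\frac{\sum_{s\in B_j}v_s}{|B_j|\cdot\max_{s\in B_j}v_s}
\end{equation}
of the utility of the best fair lottery.

This fraction is large when attention is nearly constant across a page, and small otherwise. For blocks of size $k$ it is $\Theta((\log k)/k)$ when $v_s=1/s$. It is $\Theta(1/k)$ for the geometric discounts of rank-biased precision \cite{MZ08}. The loss occurs because the algorithm fixes the probability that each item lands in each block and then accepts any group-fair lottery with these probabilities.

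\begin{example}[\textbf{Block probabilities do not determine utility}]\label{ex:intro}
There is one block of $k$ positions, with $v_s=2^{1-s}$. Of $k^2$ items, $k$ have utility $1$ and the rest have utility $0$. Every item must be shown with probability $1/k$. Divide the items into $k$ pages and show a random page, best item first. If every page holds one useful item, the expected utility is $1$. If one page holds them all, it is less than $2/k$.
\end{example}

In this example the useful items are easy to spread out. With many blocks, however, the quotas tie the choice made in one block to the choices made in the others. This leads to our question: \emph{for arbitrary discounts, how much of the optimal utility can an efficient algorithm guarantee without relaxing either kind of fairness?}

\subsection{Our Contributions}

We answer this question up to a factor of $\log^{o(1)}n$, where $n$ is the number of positions. We work in the model of \cite{GMDL23}, with $p$ laminar groups and blocks of size at most $k$.
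\begin{itemize}
\item We give a polynomial time algorithm whose guarantee is never below $\alpha_0$ and is always $\Omega(1/\log n)$. The guarantee is $\frac12-\eps$ if the nonzero utilities have polynomially bounded range, whatever the discounts are. The same holds if the discounts have polynomially bounded range, whatever the utilities are (Theorem~\ref{thm:main}).
\item We give a quasi-polynomial time algorithm with guarantee $(1-\eps)/(2+\ln\min\{k,p+1\})$ on all instances (Theorem~\ref{thm:logk}). It replaces $k$ by $\ln k$ and introduces no dependence on $n$.
\item We show that the guarantee $1/\log^{1-\eps}n$, and hence $1/\log^{1-\eps}k$, is unattainable even in quasi-polynomial time, under a standard assumption (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the results, Section~\ref{sec:overview} explains the ideas behind them, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} lists what remains open.

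\section{Related Work}\label{sec:related}

\paragraph{Fair rankings and matchings.} Celis, Straszak, and Vishnoi \cite{CSV18} optimize a single ranking under group quotas. Singh, Kempe, and Joachims \cite{SKJ21} optimize a lottery under individual fairness constraints. Garc\'ia-Soriano and Bonchi \cite{GB21} compute maxmin-fair lotteries over group-fair rankings from an exact optimization oracle. Budish et al.\ \cite{BCKM13} and Panda, Louis, and Nimbhorkar \cite{PLN24} implement fractional matchings by lotteries that respect quotas, which suffices for objectives that are linear in the matching.

The closest work is \cite{GMDL23}. Besides \eqref{eq:alpha0}, it gives bounds for random utilities, and the bound $(1+\Delta)/(1+\Delta/\alpha_0)$ when all utilities are within a factor $1+\Delta$ of each other. The latter is at most $2\alpha_0$ once $\Delta\ge1$.

\paragraph{Submodular matching and orienteering.} The utility of a ranking is a submodular function of its assignment of items to blocks. Chekuri, Rohwedder, Singer, Vondr\'ak, and Zenklusen \cite{CRSVZ26} show that submodular maximization over bipartite perfect matchings is equivalent, up to constant factors, to submodular orienteering. For orienteering, Chekuri and P\'al \cite{CP05} gave a logarithmic approximation in quasi-polynomial time. After progress in \cite{RZ26,Roh26}, Belgi and Nutov \cite{BN26} obtained this ratio in polynomial time. The resulting matching algorithms produce one matching, with no constraints on probabilities, and lose the logarithm of its size. Our reduction to a cycle problem follows the local search approach of \cite{CRSVZ26}. Our lower bound, like those for orienteering, comes from the hardness of group Steiner tree \cite{HK03,CP05}.

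\paragraph{Other techniques that we use.} Building a lottery by running the ellipsoid method with an approximate oracle is due to Carr and Vempala \cite{CV02}. Guarantees that approximate a submodular term while preserving a linear term appear in \cite{SVW17}. Subtracting a threshold to handle a sum of largest weights is used for matchings in \cite{ElM23}, and randomized counters go back to Morris \cite{Mor78}. Rounding on a tree with a second moment analysis comes from \cite{GKR00,Rot11}, and it is applied to trees of recursive guesses in \cite{GLL19}. Our main additions are the two cycle algorithms of Sections~\ref{sec:counters} and~\ref{sec:logk}.

\section{Preliminaries and Model}\label{sec:model}

\paragraph{Ranking problem.} There are $m\ge2$ items with utilities $\rho_i\ge0$, not all zero, and $n\le m$ positions with discounts $v_1\ge\dots\ge v_n>0$. A ranking fills the positions with distinct items and earns $\rho_iv_s$ for item $i$ in position $s$. The positions are partitioned into intervals $B_1,\dots,B_q$, the largest of size $k$. Numbers are rational and written in binary, and $\log$ has base $2$.

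\paragraph{Fairness constraints.} Let $\cG$ be a \emph{laminar} family of $p$ groups of items, so that two groups that intersect are nested. A ranking is \emph{$(L,U)$-group fair} if each block $B_j$ holds at least $L_{jG}$ and at most $U_{jG}$ members of each $G\in\cG$. These bounds are integers. A distribution over rankings is \emph{$(C,A)$-individually fair} if each item $i$ lands in each block $B_j$ with probability in $[C_{ij},A_{ij}]$.

\begin{problem}[\cite{GMDL23}]\label{prob:main}
Call a distribution \emph{feasible} if it is $(C,A)$-individually fair and is supported on $(L,U)$-group fair rankings. Find a feasible distribution of maximum expected utility.
\end{problem}

We assume that a feasible distribution exists and denote the maximum by $\OPT$. Our bounds use the parameters
\[
\kappa=\min\{k,\,p+1\},\qquad
\Lambda=\min\Big\{\frac{v_1}{v_n},\ \frac{\max_i\rho_i}{\min_{i:\rho_i>0}\rho_i}\Big\}.
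\]

\paragraph{Matchings.} Put the $m-n$ unranked items in a dummy block $B_0$ with no constraints. A \emph{matching} is a set $M$ of pairs $(i,j)$ that sends each item to one block and $|B_j|$ items to block $j$. Both kinds of fairness depend only on the matching of a ranking. Let $\cM$ be the set of group-fair matchings. Let $F(M)$ be the utility of the best ranking with matching $M$, which sorts each block by decreasing utility.

For a finite multiset $X$ of nonnegative numbers, let $\tp_r(X)$ be the sum of its $r$ largest members, or of all members if there are fewer. Then
\begin{equation}\label{eq:layer}
\tp_r(X)=\int_0^\infty\min\big\{r,\ |\{x\in X:x>\vartheta\}|\big\}\,d\vartheta ,
\end{equation}
so $\tp_r$ is monotone, submodular, and subadditive. A \emph{top-sum function} with $H$ \emph{terms} is a function
\[
\Psi(M)=\sum_{t=1}^H\omega_t\,\tp_{r_t}\big(\rho_i:(i,j_t)\in M\big),
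\qquad \omega_t\ge0,\quad j_t\in[q],\quad 1\le r_t\le|B_{j_t}|.
\]
Let $v_{j,r}$ be the $r$-th discount in $B_j$, and put $v_{j,|B_j|+1}=0$. Summation by parts shows that $F$ is a top-sum function:
\begin{equation}\label{eq:F}
F(M)=\sum_{j=1}^q\sum_{r=1}^{|B_j|}(v_{j,r}-v_{j,r+1})\,\tp_r\big(\rho_i:(i,j)\in M\big).
\end{equation}
For a vector $\lambda$ indexed by pairs, we write $\lambda(M)=\sum_{e\in M}\lambda_e$.

\paragraph{Known results.} Apart from standard facts on flows and linear programming, we use three results.

\begin{fact}[{\cite[Theorem 4.1 and Section 6]{GMDL23}}]\label{fact:gmdl}
An explicitly listed feasible distribution with utility at least $\alpha_0\OPT\ge\OPT/k$ can be computed in polynomial time.
\end{fact}

\begin{fact}[{\cite[Corollary 12]{BN26}}]\label{fact:bn}
Maximizing a nonnegative monotone submodular function over the common independent sets of size exactly $K$ of two matroids has a polynomial time $O(\log(K+1))$-approximation.
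\end{fact}

In \emph{group Steiner tree on trees}, we are given a rooted tree with nonnegative edge costs and a list of vertex sets. We seek the cheapest subtree that contains the root and meets every set.

\begin{fact}[\cite{HK03}]\label{fact:hk}
Fix $\eps>0$. If group Steiner tree on trees has a randomized quasi-polynomial time $O(\log^{2-\eps}N)$-approximation on inputs of size $N$, then NP has randomized quasi-polynomial time algorithms.
\end{fact}

\subsection{Challenges in Solving Problem~\ref{prob:main}}

Problem~\ref{prob:main} is the exponentially large linear program
\begin{equation}\label{eq:primal}
\max_{\pi\ge0}\ \sum_{M\in\cM}\pi_MF(M)
\quad\text{s.t.}\quad\sum_M\pi_M=1,\qquad
C_{ij}\le\sum_{M\ni(i,j)}\pi_M\le A_{ij}\quad(i\in[m],\ j\in[q]).
\end{equation}
By Example~\ref{ex:intro}, its objective cannot be expressed through the block probabilities. Separating its dual means maximizing $F(M)+\lambda(M)$, where the \emph{prices} $\lambda$ have both signs and may be far larger than $F$. Losing a factor on the prices would amount to relaxing individual fairness. We therefore need an approximation that loses only on $F$.

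\begin{definition}[\textbf{Pricing oracle}]
An \emph{$\alpha$-pricing oracle} for $\Psi$ takes a rational vector $\lambda$ and returns $M\in\cM$ such that $\Psi(M)+\lambda(M)\ge\alpha\Psi(M^\star)+\lambda(M^\star)$ for every $M^\star\in\cM$.
\end{definition}

A second difficulty is that, for general submodular functions, a nearly logarithmic loss in the size of the matching is unavoidable \cite{CRSVZ26}. Guarantees that do not depend on $n$ have to use the form of \eqref{eq:F}.

\section{Theoretical Results}\label{sec:results}

\subsection{Main Algorithmic Result}

\begin{theorem}[\textbf{Main algorithmic result}]\label{thm:main}
For every fixed $\eps>0$, there is a polynomial time randomized algorithm for Problem~\ref{prob:main} that outputs a ranking $R$ from a distribution $\cD$ such that $\cD$ is $(C,A)$-individually fair and $R$ is always $(L,U)$-group fair. The expected utility of $R$ is at least $\alpha\cdot\OPT$, where $\alpha\ge\alpha_0$ and
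\begin{enumerate}
\item[(a)] $\alpha\ge c/\log\big(2\min\{n,\ \kappa\log(2\Lambda)\}\big)$ for an absolute constant $c>0$;
\item[(b)] $\alpha\ge\frac12-\eps$ if $\Lambda\le m^{1/\eps}$ or $q\le1/\eps$;
\item[(c)] $\alpha\ge(1-\eps)/(\kappa+1)$.
\end{enumerate}
\end{theorem}

Part (b) covers graded relevance scores under any discounts, and any utilities under discounts $v_s=s^{-a}$ with $a$ fixed. In both cases $\alpha_0$ can be $\Theta(1/k)$. Part (c) gives a constant whenever the number of groups is constant. Part (a) gives $\Omega(1/\log k)$ whenever $q\le k^{O(1)}$ or $\Lambda\le2^{k^{O(1)}}$. It is the only result of this paper that uses Fact~\ref{fact:bn}.

\subsection{A Guarantee That Is Logarithmic in the Block Size}

\begin{theorem}\label{thm:logk}
For every fixed $\eps>0$, a feasible distribution with expected utility at least
\[
\frac{1-\eps}{2+\ln\kappa}\cdot\OPT\ \ge\ \frac{1-\eps}{2+\ln k}\cdot\OPT
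\]
can be computed deterministically in time $2^{O(\log^4(2n))}$ times a polynomial in the input length.
\end{theorem}

The next theorem shows that the exponent of the logarithm cannot be lowered, here or in Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$. Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm samples from a feasible distribution with expected utility at least $\OPT/\log^{1-\eps}n$ on all instances with $n\ge2$. This holds even for disjoint groups, blocks of equal size, and $v_s=2^{1-s}$.
\end{theorem}

\subsection{Overview of the Algorithm}

Both algorithmic results use Algorithm~\ref{alg:main}, with different pricing oracles. For a target $T$, consider the following system in $z\in\mathbb{R}$ and $\lambda^+,\lambda^-\in\mathbb{R}^{m\times q}_{\ge0}$, where pairs in the dummy block have price zero:
\begin{equation}\label{eq:dual}
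z+\langle A,\lambda^-\rangle-\langle C,\lambda^+\rangle\le T,
\qquad z\ge F(M)+(\lambda^+-\lambda^-)(M)\quad\text{for all }M\in\cM.
\end{equation}

\begin{algorithm}[h]
\caption{Sampling a fair ranking from a pricing oracle for $F$}\label{alg:main}
\begin{algorithmic}[1]
\State \textit{(Initialize)} Let $\cM'$ be the set of matchings used by the distribution of Fact~\ref{fact:gmdl}, and let $T_0$ be its utility.
\State \textit{(Price)} For each $T=(1+\eps)^iT_0\le kT_0$, $i\ge0$, run the ellipsoid method on \eqref{eq:dual}. Of the constraints indexed by $\cM$, test only the one that the oracle returns for $\lambda^+-\lambda^-$, and add its matching to $\cM'$. End the run if no violated constraint is found.
\State \textit{(Solve)} Compute an optimal solution $\pi$ of \eqref{eq:primal} restricted to $\cM'$.
\State \textit{(Sample)} Draw $M$ from $\pi$, sort each block by utility, and return the ranking.
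\end{algorithmic}
\end{algorithm}

\section{Theoretical Overview}\label{sec:overview}

Group-fair matchings are integral flows, so any two of them differ by cycles. Our pricing oracles repeatedly augment along a cycle whose \emph{gain}, from the items that enter blocks, exceeds its \emph{length}, which accounts for the prices and for the items that leave. If such cycles can be found up to a factor $\beta$ in the gain, we get a pricing oracle with $\alpha\approx\beta/(1+\beta)$. The gain is not additive, since a term $\tp_r$ pays for only $r$ entering items.

\paragraph{A constant factor.} When $\Lambda$ is polynomially bounded, $O(\log m)$ terms suffice. A dynamic program that counts the items used by each term would still have quasi-polynomially many states. We instead give each term a counter of constant size that advances at random. A policy cannot exploit coins that have not been tossed yet, so these counters are accurate in expectation. This gives $\beta\approx1$.

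\paragraph{The factor $\ln\kappa$.} A standard way to search for a walk is to guess its midpoint recursively and round a linear program on the tree of guesses. The loss is the depth of the tree, about $\log n$. Here a simple cycle passes through each block at most $\kappa$ times, once for each of $\kappa$ special nodes that we call ports. The rounded walk need not share this property, because its two halves may use the same ports. So we also guess how the ports are divided between the halves. There are exponentially many divisions, but we show that a quasi-polynomial family, defined by distances, is enough. The reason is that a port which fits two distant parts of a cycle lets us cut the cycle cheaply into two smaller ones, and for a suitably minimal cycle this is impossible. Once the ports are divided, the rounding losses telescope to $\ln\kappa$.

\section{Proof of Theoretical Results}\label{sec:proofs}

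In Sections~\ref{sec:mainproof} and~\ref{sec:logk} we assume that $1/\eps\ge10$ is an integer. We prove the guarantees with $O(\eps)$ in place of $\eps$, which suffices after rescaling.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\subsubsection{Fairness and Utility Guarantees of Algorithm~\ref{alg:main}}

\begin{lemma}\label{lem:ellipsoid}
Algorithm~\ref{alg:main} runs in polynomial time apart from polynomially many oracle calls, and $\pi$ is feasible. With an $\alpha$-pricing oracle, its utility is at least $\max\{\alpha_0,\alpha/(1+\eps)\}\cdot\OPT$.
\end{lemma}

\begin{proof}
Step 1 makes the restricted program feasible, with value at least $T_0\ge\alpha_0\OPT$. Every solution of it is a feasible distribution. The inequalities in \eqref{eq:dual} have polynomial encoding length, so each ellipsoid run has polynomially many steps \cite[Theorem 6.4.1]{GLS88}.

Suppose that $T_0<\alpha\OPT$. Since $\OPT\le kT_0$, some target satisfies $\alpha\OPT/(1+\eps)\le T<\alpha\OPT$. If a point passed all tests in this run, then $z\ge\alpha F(M^\star)+(\lambda^+-\lambda^-)(M^\star)$ would hold for all $M^\star\in\cM$. Averaging over an optimal solution of \eqref{eq:primal} would give $z\ge\alpha\OPT+\langle C,\lambda^+\rangle-\langle A,\lambda^-\rangle$, contrary to the first inequality of \eqref{eq:dual}.

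So every query is answered with a violated inequality. The run is therefore a valid run for the polyhedron defined by the returned inequalities, and it certifies that this polyhedron is empty. Hence the dual of the restricted program has no solution of value at most $T$. By duality, the restricted program has value greater than $T$.
\end{proof}

\subsubsection{From Pricing to Cycles}

We use the usual network for laminar quotas. Discard empty groups, merge repeated groups by intersecting their bounds, and add $[m]$ to $\cG$ if it is absent. For every $j\in\{0,\dots,q\}$, build a tree with nodes $(G,j)$. It has an arc from $(G,j)$ to the node of the smallest group strictly containing $G$, with bounds $[L_{jG},U_{jG}]$, vacuous for $j=0$. Its root has demand $|B_j|$. Each item $i$ has supply $1$ and, for each $j$, an arc of capacity $1$ to the node of its smallest group in tree $j$. We identify this arc with the pair $(i,j)$. The integral flows are exactly the members of $\cM$. Let $N$ be the number of nodes.

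The residual graph of $M\in\cM$ has an \emph{entering} arc for each pair outside $M$, a reversed \emph{leaving} arc for each pair in $M$, and arcs inside the trees. A \emph{cycle} is always simple and directed. Let $Z^+$ and $Z^-$ be the entering and leaving pairs of a cycle $Z$. Then $M\oplus Z=(M\setminus Z^-)\cup Z^+$ belongs to $\cM$. By flow decomposition, for any $M^\star\in\cM$ there are at most $m$ cycles whose sets $Z^+$ partition $M^\star\setminus M$ and whose sets $Z^-$ partition $M\setminus M^\star$.

Fix a top-sum function $\Psi$ and $M\in\cM$. For a term $t$, put $a_t(i,j)=\omega_t\rho_i$ if $j=j_t$, and $0$ otherwise. Let $M_t$ consist of $r_t$ pairs of $M$ in block $j_t$ with the largest $a_t$, and let $\theta_t=a_t(M_t)/r_t$. Define
\[
w(e)=\sum_{t:\,e\in M_t}a_t(e)\quad(e\in M),
\qquad u_t(e)=\max\{a_t(e)-\theta_t,\,0\}\quad(e\text{ entering}),
\]
and let $u_t$ vanish on all other arcs. Note that $w(M)=\Psi(M)$. The \emph{gain} of a multiset of arcs, or of a walk, is
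\[
g(W)=\sum_t\tp_{r_t}\big(u_t(e):e\in W\big).
\]

\begin{lemma}\label{lem:exchange}
For every cycle $Z$ and every $M^\star\in\cM$,
\[
\Psi(M\oplus Z)\ge\Psi(M)+g(Z)-w(Z^-),
\qquad g(M^\star\setminus M)\ge\Psi(M^\star)-\Psi(M)-w(M\cap M^\star).
\]
\end{lemma}

\begin{proof}
Both inequalities add over terms, so consider a single term $t$. Let $X\subseteq Z^+$ be a set of at most $r_t$ arcs with positive $u_t$ and $u_t(X)=g(Z)$. Delete from $M_t$ its $|X|$ lightest pairs, which weigh at most $|X|\theta_t$. Then delete the pairs of $Z^-$ and add $X$, which weighs $g(Z)+|X|\theta_t$. The result is a subset of $M\oplus Z$ with at most $r_t$ pairs. This proves the first inequality.

For the second, define $M^\star_t$ from $M^\star$ as $M_t$ was defined from $M$. Then $\Psi(M^\star)-\Psi(M)=\sum_{e\in M^\star_t}(a_t(e)-\theta_t)$. A summand is at most $u_t(e)$ if $e\notin M$, at most $w(e)$ if $e\in M_t$, and at most $0$ if $e\in M\setminus M_t$.
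\end{proof}

\begin{definition}[\textbf{Cycle oracle}]
Let $\beta\in(0,1]$. A \emph{$\beta$-cycle oracle} for $\Psi$ takes $M\in\cM$ and lengths $\ell\ge0$ on its residual arcs. If some cycle has $\beta g(Z)>\ell(Z)$, it returns a closed walk $W$ with $g(W)>\ell(W)$. Otherwise it returns such a walk or reports failure.
\end{definition}

\begin{lemma}\label{lem:local}
Polynomially many calls to a $\beta$-cycle oracle for $\Psi$ give an $\alpha$-pricing oracle for $\Psi$ with $\alpha=(1-\eps)\beta/(1+\beta)$.
\end{lemma}

\begin{proof}
Let $M^\star$ maximize $\alpha\Psi+\lambda$. Put $\mu=(1+\beta)\lambda$ and $\Phi=\Psi+\mu$. A matching $M\in\cM$ is a valid answer unless
\begin{equation}\label{eq:bad}
\Phi(M)+\beta\Psi(M)<(1-\eps)\beta\Psi(M^\star)+\mu(M^\star).
\end{equation}
Start from a matching $M^0\in\cM$ that maximizes $\mu$, found by minimum cost flow. It is valid if $\Psi(M^\star)=0$. Otherwise, suppose that we know a power of two $\Gamma$ with $\Gamma\le\Psi(M^\star)<2\Gamma$, and put $\delta=\eps\beta\Gamma/(mN)$.

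Given the current $M$, assign cost $\delta-\mu_e$ to entering arcs, $\delta+\mu_e+w(e)$ to leaving arcs, and $\delta$ to all other arcs. By Lemma~\ref{lem:exchange}, augmenting along a cycle whose gain exceeds its cost raises $\Phi$ by at least $\delta$.

Suppose that \eqref{eq:bad} holds, and consider the at most $m$ cycles that lead from $M$ to $M^\star$. Subadditivity of $g$, Lemma~\ref{lem:exchange}, and $\beta\le1$ give
\begin{align*}
\sum_Z\big(\beta g(Z)-\mathrm{cost}(Z)\big)
&\ge\beta\big(\Psi(M^\star)-\Psi(M)\big)-w(M)+\mu(M^\star)-\mu(M)-mN\delta\\
&\ge(1-\eps)\beta\Psi(M^\star)+\mu(M^\star)-\Phi(M)-\beta\Psi(M)>0 .
\end{align*}
So some cycle has $\beta g(Z)>\mathrm{cost}(Z)$. If there is a cycle of negative cost, augment along it. If there is none, shortest path potentials turn the costs into lengths $\ell\ge0$ with the same total on every closed walk. The oracle then returns $W$ with $g(W)>\ell(W)$. Decompose $W$ into cycles. By subadditivity, the gain of one of them exceeds its cost, and we augment along that one.

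While \eqref{eq:bad} holds, $\Phi(M)<2\beta\Gamma+\Phi(M^0)$. Hence a valid matching appears within $2mN/\eps$ augmentations. There are polynomially many candidates for $\Gamma$. Run the search for each, stopping at a failure or after $2mN/\eps$ augmentations, and return the visited matching with the largest $\Psi+\lambda$.
\end{proof}

\subsubsection{Reducing the Number of Terms}

\begin{lemma}\label{lem:sparse}
One can construct in polynomial time at most $n$ top-sum functions, each with
\[
H=O\big(\eps^{-1}\min\{q\log(2k),\ \log(n\Lambda/\eps)\}\big)
\]
terms, such that $\alpha$-pricing oracles for them, with $\alpha\le1$, give a $(1-2\eps)\alpha$-pricing oracle for $F$.
\end{lemma}

\begin{proof}
We list pairs $(\Psi,\nu)$, with $\nu$ a nonnegative vector, such that $\Psi+\nu\le F$ on all matchings and every $M^\star$ has a pair with $\Psi(M^\star)+\nu(M^\star)\ge(1-2\eps)F(M^\star)$. This suffices: call the oracle for each $\Psi$ with prices $\lambda+\nu$, and return the answer with the largest $F+\lambda$.

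For the first bound, take $\nu=0$. In each block, group the indices $r$ in \eqref{eq:F} by $\lfloor\log_{1+\eps}r\rfloor$, replace each by the smallest index $r'$ of its group, and merge equal terms. This works because $\tp_r\ge\tp_{r'}\ge(r'/r)\tp_r$.

For the second bound, let $h=\lceil\log_{1+\eps}(n\Lambda/\eps)\rceil$. For each position $s^\star$, round all discounts down into the set $\{0\}\cup\{v_{s^\star}(1+\eps)^{-i}:0\le i\le h\}$, and expand the new utility as in \eqref{eq:F}. The terms with $r=|B_j|$ are linear in $M$ and form $\nu$. At most $h+1$ other terms are nonzero, and they form $\Psi$.

Given $M^\star$ with $F(M^\star)>0$, let $s^\star$ be the first position of its sorted ranking that holds an item of positive utility. From $s^\star$ on, a discount that stays positive shrinks by a factor of at most $1+\eps$. A discount that becomes zero was less than $\eps v_{s^\star}/(n\Lambda)$. If $\Lambda=v_1/v_n$, there is no such discount. Otherwise, these positions together contributed at most $\eps v_{s^\star}\min_{i:\rho_i>0}\rho_i\le\eps F(M^\star)$.
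\end{proof}

\subsubsection{A Cycle Oracle From Random Counters}\label{sec:counters}

\begin{lemma}\label{lem:counters}
A top-sum function with $H$ terms has a deterministic $(1-5\eps)$-cycle oracle whose running time is polynomial in the input length and in $(1/\eps)^H$.
\end{lemma}

\begin{proof}
Let $K=\eps^{-4}$. Give each term $t$ a counter that starts at $0$ and has capacity $K_t=\min\{r_t,K\}$. A player chooses a starting node and must traverse a closed walk of at most $N$ arcs, paying its length. When traversing an arc $e$, the player may \emph{claim} it for any set of terms whose counters are not full. A claim for $t$ earns $u_t(e)/(1+3\eps)$. An independent coin then advances counter $t$ with probability $K_t/r_t$.

A state consists of the starting node, the current node, the number of steps, and the counters. There are $O(N^3(K+1)^H)$ states. Backward induction finds an optimal deterministic policy within the stated time.

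\paragraph{Step 1 (The optimal payoff is positive).} Let $Z$ be a cycle with $(1-5\eps)g(Z)>\ell(Z)$. For each $t$, fix at most $r_t$ arcs of $Z$ that attain the $t$-th summand of $g(Z)$. Follow $Z$, and try to claim each of these arcs for $t$ independently with probability $1-\eps$.

If $r_t\le K$, no attempt finds the counter full. If $r_t>K$, the counter before any attempt is dominated by a binomial variable with mean $(1-\eps)K$ and variance at most $K$. By Chebyshev's inequality, it is full with probability at most $1/(\eps^2K)\le\eps$. The expected payoff is therefore at least
\[
\frac{(1-\eps)^2}{1+3\eps}\,g(Z)-\ell(Z)\ge(1-5\eps)g(Z)-\ell(Z)>0 .
\]

\paragraph{Step 2 (No policy earns more than its expected gain).} Fix a policy, a term $t$, and $\vartheta\ge0$. Write $r=r_t$, and let $X$ count the claims for $t$ on arcs with $u_t(e)>\vartheta$. We show that
\begin{equation}\label{eq:claims}
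\Ex X\le(1+3\eps)\,\Ex\min\{X,r\}.
\end{equation}
If $r\le K$, then $X\le r$. Otherwise let $r_0=\lceil\eps r\rceil\le2\eps r$. Let the $i$-th claim counted by $X$ use the $i$-th coin of a separate infinite sequence. Let $Y$ be the number of coins of this sequence, after the first $r_0$, that are needed to see $K$ successes. Then $X\le r_0+Y$. Also $\Ex Y=r$ and $\mathrm{Var}\,Y\le r^2/K$, so $\Ex|Y-r|\le\eps^2r\le\eps r_0$. We have
\[
X\le\min\{X,r+r_0\}+\mathbf 1[X\ge r_0]\cdot|Y-r| .
\]
The first summand is at most $(1+2\eps)\min\{X,r\}$. The event $X\ge r_0$ does not depend on the coins that define $Y$. So the second summand has expectation at most $\eps r_0\Pr[X\ge r_0]\le\eps\,\Ex\min\{X,r\}$. This proves \eqref{eq:claims}.

Integrate \eqref{eq:claims} over $\vartheta$ and sum over $t$. By \eqref{eq:layer}, the expected earnings are at most $\Ex\,g(W)$, where $W$ is the walk traversed. With Step 1, the optimal policy has $\Ex[g(W)-\ell(W)]>0$.

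\paragraph{Step 3 (Derandomization).} Only polynomially many thresholds $\vartheta$ matter in \eqref{eq:layer}. For each $t$ and $\vartheta$, add to the state the number of traversed arcs with $u_t>\vartheta$. Dynamic programming then gives the distribution of the final count, conditioned on any history. So conditional expectations of $g(W)-\ell(W)$ can be computed. At each step, choose one of the at most $2^H$ outcomes that keeps this expectation positive.
\end{proof}

\subsubsection{Ports and Two More Cycle Oracles}\label{sec:ports}

Call a block \emph{active} if it equals $j_t$ for some term $t$. Each active block $j$ gets a set $V_j$ of nodes, its \emph{ports}, and each entering arc of that block on a cycle gets a port in $V_j$.
\begin{itemize}
\item If $|B_j|\le p+1$, then $V_j$ is the set of items that $M$ puts in block $j$. The port of an entering arc is the first item after it on the cycle. This item is in $V_j$, since only leaving arcs exit tree $j$.
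\item Otherwise, $V_j$ is the node set of tree $j$, and the port of an entering arc is its head.
\end{itemize}
Let $V=\bigcup_jV_j$ and $P=|V|$. Then $|V_j|\le\kappa$ and $P\le\min\{n,\kappa H\}$. We may assume that $P\ge1$.

A \emph{stop} of a cycle $Z$ is a pair $(e,b)$, where $e\in Z$ is an entering arc of an active block and $b$ is its port. Different stops have different ports, because $Z$ is simple. Let $d(a,b)$ be the distance under $\ell$, and let $d(a,e,b)$ be the length of a shortest walk from $a$ to $b$ through $e$. For a nonempty set $Q$ of stops $(e_1,b_1),\dots,(e_h,b_h)$, listed in cyclic order with $b_0=b_h$, put
\begin{equation}\label{eq:tour}
\ell(Q)=\sum_{i=1}^hd(b_{i-1},e_i,b_i)\ \le\ \ell(Z).
\end{equation}

\begin{lemma}\label{lem:easy}
There are polynomial time $\beta$-cycle oracles with $\beta=1/\kappa$ and with $\beta=\Omega(1/\log(2P))$.
\end{lemma}

\begin{proof}
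Let $u=\sum_tu_t$. A cycle has at most $\kappa$ stops in each block, so $u(Z)/\kappa\le g(Z)\le u(Z)$. For $\beta=1/\kappa$, it therefore suffices to find a negative cycle under $\ell-u/\kappa$.

For the second oracle, suppose that $\beta g(Z)>\ell(Z)$. Guess the port $a_0$ of a stop of $Z$, and a power of two $\Gamma$ with $\beta g(Z)\le\Gamma<2\beta g(Z)$. Build an acyclic multigraph on $V\times\{0,\dots,2P\}$. It has unlabeled arcs $(a,i)\to(a,i+1)$ and, for every entering arc $e$, arcs
\[
(a,i)\to\big(b,\ i+1+\lfloor P\,d(a,e,b)/\Gamma\rfloor\big)\quad\text{labeled }e,
\]
whenever the head exists. A path from the source $(a_0,0)$ to the sink $(a_0,2P)$ gives a closed walk of length at most $2\Gamma$ through its labels. By \eqref{eq:tour}, the labels of some such path have gain $g(Z)$.

Add an unlabeled loop at each node other than the source and sink. Consider sets of $P(2P+1)-1$ arcs with distinct tails and distinct heads. No arc leaves the sink or enters the source, so these sets are exactly the source--sink paths completed by loops. They are the common independent sets of that size in two partition matroids, and the gain of the labels is monotone and submodular. Fact~\ref{fact:bn} finds a path with gain at least $c'g(Z)/\lceil\log(2P)\rceil$, for a rational constant $c'\in(0,1]$. With $\beta=c'/(4\lceil\log(2P)\rceil)$, this gain exceeds $2\Gamma$.
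\end{proof}

It does not matter whether the algorithm of Fact~\ref{fact:bn} is randomized. Repeating it achieves half its guarantee except with exponentially small probability, and a failure can affect only the utility of Algorithm~\ref{alg:main}, not its fairness.

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}

We run Algorithm~\ref{alg:main} with each applicable oracle and keep the best distribution. Fairness and $\alpha\ge\alpha_0$ follow from Lemma~\ref{lem:ellipsoid}. Lemma~\ref{lem:local} turns each of the following cycle oracles into a pricing oracle.

For (c), use $\Psi=F$ and $\beta=1/\kappa$ from Lemma~\ref{lem:easy}. For (b), Lemma~\ref{lem:sparse} gives $H=O(\log m)$ for fixed $\eps$. Lemma~\ref{lem:counters} then runs in polynomial time, and $\beta/(1+\beta)=\frac12-O(\eps)$.

For (a), take $\eps=1/100$. If $\Lambda\le m$, the proof of (b) gives a positive absolute constant. Otherwise, Lemma~\ref{lem:sparse} gives $H=O(\log\Lambda)$. Then $P=O(\min\{n,\kappa\log\Lambda\})$, and the second oracle of Lemma~\ref{lem:easy} gives the bound. \qed

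\subsection{Proof of Theorem~\ref{thm:logk}}\label{sec:logk}

Take $\Psi=F$, and fix a rational $\gamma$ with $(1-\eps)/(1+\ln\kappa)\le\gamma\le1/(1+\ln\kappa)$. We construct a cycle oracle with $\beta=(1-\eps)^3\gamma$, using the notation of Section~\ref{sec:ports}. Put
\[
D=\lceil\log(P/\eps)\rceil,\qquad\eta=\eps/D,\qquad K=12D^2/\eps^2 .
\]
An \emph{ellipse} is a set $\{b\in V:d(a,b)+d(b,a')\le\theta\}$, where $a,a'\in V$ and $\theta\ge0$. There are at most $P^3$ nonempty ellipses. A \emph{separator} is a union of at most $K+1$ ellipses from which at most one port has been removed.

\paragraph{The search tree.} The tree has choice nodes, split nodes, and leaves. A \emph{choice node} $(a,b,V',h)$, where $d(a,b)<\infty$, asks for a walk from $a$ to $b$ that may use the ports in $V'$. It has the following children, omitting those that involve an infinite distance.
\begin{itemize}
\item An unlabeled leaf that carries a shortest walk from $a$ to $b$.
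\item If $b\in V'\cap V_j$, then for each entering arc $e$ of block $j$, a leaf labeled $e$ that carries a shortest walk from $a$ to $b$ through $e$.
\item If $h>0$, then for each $b'\in V$ and each separator $S$, a \emph{split node} whose two children are $(a,b',V'\cap S,h-1)$ and $(b',b,V'\setminus S,h-1)$.
\end{itemize}
The root is a choice node with children $(a,a,V,D)$ for $a\in V$. The tree has size $m\cdot(2P)^{O(KD)}$, which is $m\cdot2^{O(\log^4(2n))}$ for fixed $\eps$.

A \emph{selection} keeps the root, one child of each kept choice node, and both children of each kept split node. The walks at its leaves join into a closed walk. The length of a selection is the length of this walk. Its gain is the gain of the multiset of its labels, which is at most the gain of the walk.

\subsubsection{The Search Tree Contains a Good Selection}

\begin{lemma}\label{lem:structure}
If some cycle $Z$ has $(1-\eps)^3\gamma\,g(Z)>\ell(Z)$, then some selection has length less than $\gamma$ times its gain.
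\end{lemma}

\begin{proof}
For each $t$, fix at most $r_t$ arcs of $Z$ that attain the $t$-th summand of $g(Z)$. Let the \emph{weight} $\phi(e)$ be the sum of $u_t(e)$ over the terms for which $e$ was fixed. Then $\phi(Z)=g(Z)$, and $g(X)\ge\phi(X)$ for all $X\subseteq Z$. A stop has the weight of its arc.

\paragraph{Step 1 (A minimal set of stops).} Let $Q_0$ be the set of stops of weight at least $\eps g(Z)/P$. There are at most $P$ stops, so $\phi(Q_0)\ge(1-\eps)g(Z)$. Choose a nonempty $Q\subseteq Q_0$ that minimizes $\ell(Q)/\phi(Q)^{1-\eta}$. We have $(\phi(Q_0)/\phi(Q))^\eta\le(P/\eps)^\eta\le2^\eps\le1/(1-\eps)$. Hence
\[
\frac{\ell(Q)}{\phi(Q)}\le\frac{\ell(Q_0)}{(1-\eps)\phi(Q_0)}
\le\frac{\ell(Z)}{(1-\eps)^2g(Z)}<(1-\eps)\gamma .
\]
If $\ell(Q)=0$, then any stop $(e,b)\in Q$ has $d(b,e,b)=0$, and a selection with one leaf proves the lemma. Otherwise, it suffices to find a selection of length at most $\ell(Q)$ whose labels are distinct arcs of $Q$ of total weight at least $(1-\eps)\phi(Q)$.

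Rescale lengths and weights so that $\ell(Q)=\phi(Q)=1$. The family of ellipses does not change. By the choice of $Q$,
\begin{equation}\label{eq:minimal}
\ell(Q')\ge\phi(Q')^{1-\eta}\qquad\text{for all nonempty }Q'\subseteq Q .
\end{equation}
List $Q$ as $(e_1,b_1),\dots,(e_h,b_h)$, and let $\tau_i=d(b_{i-1},e_i,b_i)+\phi(e_i)$. These numbers sum to $2$.

\paragraph{Step 2 (Separating adjacent intervals).} Let $I$ and $I'$ be nonempty intervals of $[h]$, with $I'$ immediately after $I$. We claim that some separator $S$ contains $b_i$ for all $i\in I$ and satisfies
\begin{equation}\label{eq:separate}
\sum_{i\in I':\,b_i\in S}\phi(e_i)\le\frac{6\,\tau(I)}{\eta K}.
\end{equation}
Put $\theta=\tau(I)/K$, and group the indices $i\in I$ by the value of $\lfloor\tau(I\cap[i])/\theta\rfloor$. This gives at most $K+1$ intervals $[s,s']$, each with $\tau_{s+1}+\dots+\tau_{s'}<\theta$. For each of them, take the ellipse $\{b:d(b_s,b)+d(b,b_{s'})\le\theta\}$. It contains $b_s,\dots,b_{s'}$. Let $S_0$ be the union of these ellipses.

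Suppose that $i\in I'$ and that $b_i$ lies in the ellipse of $[s,s']$. Let $Q'$ consist of the stops $s'+1,\dots,i$, and let $Q''$ consist of the stops $i+1,\dots,h,1,\dots,s$. These sets are nonempty and disjoint. Close up $Q'$ by a shortest path from $b_i$ to $b_{s'}$, and $Q''$ by a shortest path from $b_s$ to $b_i$. This shows that $\ell(Q')+\ell(Q'')\le1+\theta$. Also $\phi(Q')+\phi(Q'')\ge1-\theta$.

Let $\xi\le\frac12$ be the smaller of the two weights. Then $\xi^{1-\eta}\ge2^\eta\xi\ge\xi+\eta\xi\ln2$, and \eqref{eq:minimal} gives
\[
1+\theta\ \ge\ \phi(Q')^{1-\eta}+\phi(Q'')^{1-\eta}\ \ge\ 1-\theta+\eta\xi\ln2 .
\]
Thus $\xi\le3\theta/\eta$.

So each $i\in I'$ with $b_i\in S_0$ is of one of two kinds. Either the stops of $I'$ up to and including $i$ weigh at most $3\theta/\eta$, or the stops of $I'$ strictly after $i$ do. The indices of the first kind weigh at most $3\theta/\eta$ in total. So do those of the second kind, apart from the earliest one. Remove the port of that one, if there is one, from $S_0$. As ports of different stops are distinct, the resulting separator proves the claim.

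\paragraph{Step 3 (Building the selection).} Start with the interval $[h]$ at the choice node $(b_0,b_h,V,D)$. If the current interval has more than one index, divide it into halves $I$ and $I'$. Choose the split node given by the port $b_{\max I}$ and the separator from Step 2, and continue with $I$ and $I'$ at its two children. Since $h\le P\le2^D$, at most $D$ levels are needed.

A single index $i$ ends at a choice node $(b_{i-1},b_i,V',\cdot)$. There, choose the leaf labeled $e_i$ if $b_i\in V'$, and the unlabeled leaf otherwise. The total length is at most $\ell(Q)$. The label $e_i$ is lost only if, at some split, $i\in I'$ and $b_i\in S$. The intervals on one level are disjoint. By \eqref{eq:separate}, the lost weight is at most $12D/(\eta K)=\eps$.
\end{proof}

\subsubsection{Rounding on the Search Tree}

\begin{lemma}\label{lem:round}
Suppose that some selection has length less than $\gamma$ times its gain. Then a selection whose length is less than its gain can be found deterministically, in time polynomial in the input length and the size of the tree.
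\end{lemma}

\begin{proof}
For a leaf $\sigma$, let $\ell_\sigma$ be the length of its walk. Let $u_{t\sigma}$ be the value of $u_t$ on its label, or $0$ if it has none. We use a linear program with variables $x_\sigma,y_{t\sigma}\ge0$ for all tree nodes $\sigma$ and terms $t$, and the following constraints.
\begin{itemize}
\item At the root, $x=1$. At a choice node, $x$ is the sum of its values at the children. Both children of a split node have the same $x$ as the split node.
\item At an inner node, $y_t$ is the sum of its values at the children. At a leaf, $y_{t\sigma}\le x_\sigma$, and $y_{t\sigma}=0$ if $u_{t\sigma}=0$.
\item At every node, $y_{t\sigma}\le r_tx_\sigma$.
\end{itemize}
The objective is to maximize $\sum_{\text{leaves }\sigma}\big(\gamma\sum_tu_{t\sigma}y_{t\sigma}-\ell_\sigma x_\sigma\big)$. The assumed selection shows that the optimum is positive: let $x$ indicate its nodes, and let $y_t$ count the at most $r_t$ leaves that contribute to term $t$.

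Take an optimal solution and draw a selection from the top down. Each kept choice node $\sigma$ independently chooses a child $\sigma'$ with probability $x_{\sigma'}/x_\sigma$. Every node $\sigma$ is kept with probability $x_\sigma$, so the expected length is $\sum_\sigma\ell_\sigma x_\sigma$.

\paragraph{Step 1 (A second moment bound).} Fix $t$ and $\vartheta\ge0$, and write $r=r_t$ and $j=j_t$. Mark each kept leaf with $u_{t\sigma}>\vartheta$ independently with probability $y_{t\sigma}/x_\sigma$. Let $Y$ be the number of marked leaves. For a node $\sigma$, let $z_\sigma$ be the sum of $y_t$ over the leaves in its subtree that have $u_t>\vartheta$. Then $\Ex Y=z_{\rm root}$ and $z_\sigma\le rx_\sigma$.

Two different leaves $\sigma'$ and $\sigma''$ can both be kept only if their lowest common ancestor is a split node $\sigma$. In that case the probability is $x_{\sigma'}x_{\sigma''}/x_\sigma$. Write $z_1$ and $z_2$ for the values of $z$ at the children of a split node. Summing over split nodes with $z_1z_2>0$,
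\[
\Ex[Y(Y-1)]=\sum_\sigma\frac{2z_1z_2}{x_\sigma}\le r\sum_\sigma\frac{2z_1z_2}{z_1+z_2}.
\]
Such a node divides the available ports $V'\cap V_j$ between its children, in proportions $f_1+f_2=1$. Both proportions are positive, because a leaf with $u_{t\sigma}>0$ needs an available port of $V_j$. Now
\[
\frac{2z_1z_2}{z_1+z_2}\le2f_2^2z_1+2f_1^2z_2\le z_1\ln\frac1{f_1}+z_2\ln\frac1{f_2}.
\]
The first inequality rearranges to $(f_2z_1-f_1z_2)^2\ge0$. The second holds because $\ln(1/f)-2(1-f)^2$ vanishes at $f=1$ and has derivative $-(2f-1)^2/f\le0$.

Along the path to any leaf with $z>0$, the proportions at all split nodes multiply to at least $1/|V_j|\ge1/\kappa$. Expanding each $z_1$ and $z_2$ as a sum over leaves therefore gives
\begin{equation}\label{eq:second}
\Ex[Y(Y-1)]\le r\ln\kappa\cdot\Ex Y .
\end{equation}

\paragraph{Step 2 (The expected gain).} For $Y\ge1$ we have $\min\{r,Y\}\ge rY/(r+Y-1)$. If $\Ex Y>0$, the Cauchy--Schwarz inequality and \eqref{eq:second} give
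\[
\Ex\min\{r,Y\}\ \ge\ \frac{r\,(\Ex Y)^2}{\Ex[Y(r+Y-1)]}\ \ge\ \frac{\Ex Y}{1+\ln\kappa}\ \ge\ \gamma\,\Ex Y .
\]
At least $Y$ labels have $u_t>\vartheta$. Integrate over $\vartheta$, sum over $t$, and apply \eqref{eq:layer}. The expected gain is at least $\gamma\sum_{t,\sigma}u_{t\sigma}y_{t\sigma}$, with $\sigma$ ranging over leaves. This exceeds the expected length.

\paragraph{Step 3 (Derandomization).} For any independent choices at the choice nodes, the distribution of the number of labels with $u_t>\vartheta$ can be computed from the leaves up. It is a mixture at choice nodes and a convolution at split nodes. So the expectation of gain minus length is computable by \eqref{eq:layer}. Fix the choices one at a time, keeping it positive.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:logk}}

Lemmas~\ref{lem:structure} and~\ref{lem:round} give a deterministic cycle oracle with $\beta\ge(1-\eps)^4/(1+\ln\kappa)$ and the stated running time. Hence $\beta/(1+\beta)\ge(1-\eps)^4/(2+\ln\kappa)$. Lemmas~\ref{lem:local} and~\ref{lem:ellipsoid} finish the proof. \qed

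\subsection{Proof of Theorem~\ref{thm:hard}}

We use the assumed algorithm to approximate group Steiner tree on a tree instance of size $N$.

\paragraph{From subtrees to labeled paths.} Discard the sets that contain the root, and assume that the optimum is positive. By trying polynomially many values, we may assume that we know a number $\Gamma$ between the optimum and twice the optimum. Multiply the costs by $N/\Gamma$ and round them down. The optimal subtree now has rounded cost at most $N$. Every subtree of rounded cost at most $N$ has true cost at most $2\Gamma$.

List the non-root vertices in preorder. Build an acyclic graph with nodes $(x,i)$, where $x$ is the next vertex to be considered and $i\le N$ is the rounded cost so far. One arc out of $(x,i)$ skips the whole subtree of $x$. A second arc, present if the budget allows it, buys the edge above $x$ and moves to the next vertex. Subdivide the second arc so that each set containing $x$ is the label of one piece. The source is the first vertex with cost $0$, and arcs that pass the end of the list lead to a common sink.

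Source--sink paths correspond to rooted subtrees of rounded cost at most $N$, and the labels on a path are the sets that its subtree meets. Number the labels $1,\dots,h$. Some path carries all $h$ of them. Give the remaining arcs a dummy label $h+1$.

\paragraph{From labeled paths to rankings.} Let $k$ be $h+2$ plus the total number of nodes and arcs. Create blocks $B_1,\dots,B_{h+1}$ for the labels, followed by one block for each node. All blocks have size $k$, so $n\le k^2\le N^{O(1)}$. Set $v_s=2^{1-s}$ and $C=0$. The matrix $A$ has entries in $\{0,1\}$ and specifies where each item is allowed.

For each arc $a=(x,x')$ with label $j$, create a group of two items $a^+$ and $a^-$. Allow $a^+$ in $B_j$ and in the block of $x$. Allow $a^-$ in $B_j$ and in the block of $x'$. Require exactly one member of this group in $B_j$. There are no other quotas. Set $\rho_{a^+}=2^{(j-1)k}$ if $j\le h$, and give every other item utility $0$.

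Finally, add filler items, each allowed in one block only. In the block of a label, they leave one free position for each arc with that label. In the block of a node $x$, they leave
\[
\mathrm{outdeg}(x)-\mathbf 1[x\text{ is the source}]+\mathbf 1[x\text{ is the sink}]
\]
free positions. The number of free positions is twice the number of arcs. Hence $m=n$, and every item is ranked.

\paragraph{Correctness.} Consider a ranking in the support of a feasible distribution. Call an arc $a=(x,x')$ \emph{used} if $a^+$ is in the block of its label. A used arc puts $a^-$ in the block of $x'$, and an unused arc puts $a^+$ in the block of $x$. The sizes of the node blocks then say that the used arcs form a unit flow from the source to the sink. As the graph is acyclic, this flow is a path. Conversely, every path gives a ranking that is feasible by itself.

For $j\le h$, block $B_j$ contributes $0$ if label $j$ is not on the path. Otherwise it contributes less than $2$, and at least $1$ when it is sorted. The node blocks together contribute at most $2^{(h-1)k}\cdot2^{1-(h+1)k}=2^{1-2k}$. In particular, $\OPT\ge h$.

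Let $\alpha=1/\log^{1-\eps}n$. Since $n\le k^2$, we have $2^{1-2k}\le\alpha/2$. The assumed algorithm therefore yields a path that carries at least $\alpha h/4$ of the $h$ labels in expectation. Buy its subtree, delete the sets that it meets, and repeat. In every round $1/\alpha=O(\log^{1-\eps}N)$. After $O(\log^{2-\eps}N)$ rounds, the expected number of remaining sets is below $1/3$, so all sets are met with probability at least $2/3$. Each round costs at most $2\Gamma$. Fact~\ref{fact:hk} now gives the theorem. \qed

\section{Limitations and Conclusion}\label{sec:conclusion}

For arbitrary discounts, the best efficiently achievable approximation factor for Problem~\ref{prob:main} is logarithmic up to lower-order factors, under the assumption of Theorem~\ref{thm:hard}. It is at most $2+\eps$ when the utilities or the discounts have polynomially bounded range. Neither fairness requirement has to be relaxed.

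Some gaps remain. We obtain $\Omega(1/\log k)$ on all instances only in quasi-polynomial time. Our polynomial time bound also depends on $n$ or on $\log\Lambda$, and we do not know whether this is necessary. We have no lower bound that matches the constant $\frac12$ in Theorem~\ref{thm:main}(b). Finally, the algorithms use the ellipsoid method and have exponents that grow with $1/\eps$, and we have not evaluated them empirically.

\end{document}
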